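# Complexity of Self-Preserving Competition Against Entangled Teams in Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable stochastic game between two teams, the first team may seek positive expected reward against every opposing policy (all-out competition), or only against those that are profitable for the opponents (self-preserving competition). For deterministic policies and unrestricted team sizes, the two questions have the same complexity. We ask whether this remains true when teammates may share entanglement of any finite dimension, and show that it does not. For finite horizons, the exact all-out question has Turing degree $\mathbf 0''$. The exact self-preserving question is $\Sigma^1_1$-complete, and so cannot be decided even with an oracle for first-order arithmetic. Hardness holds for one-round games of fixed size, with one randomizing classical agent facing two entangled opponents. If each team has a common reward function, the degree falls back to $\mathbf 0''$. We also show that the probabilities with which winning policies play a given set of actions can form any effectively analytic subset of $[0,1]$.

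## Introduction

Partially observable stochastic games (POSGs) model agents who act on private information and collect individual rewards. Over a finite horizon, and with deterministic policies, their complexity is well charted. Deciding whether cooperating agents can obtain positive expected reward is NEXP-complete (Bernstein et al. 2002). Deciding whether one team can do so whatever a second team does is $\mathrm{NEXP}^{\mathrm{NP}}$-complete (Goldsmith and Mundhenk 2008). (Allen 2015) observed that the latter, *all-out*, question counts opponents who ruin themselves in order to do harm. That paper introduced the *self-preserving* question, which disregards such opponents, and arrived at the same class.

These lower bounds depend on how much teammates can coordinate without communicating. Physics allows more coordination than the model does, since agents may share an entangled state before play and measure it as they go. Such policies have been considered in decentralized control (Saldi and Yüksel 2022), and their one-round cooperative theory is that of nonlocal games. With them, the cooperative question is equivalent to the halting problem (Ji et al. 2020). By analogy with the step from NEXP to $\mathrm{NEXP}^{\mathrm{NP}}$, one would expect either form of competition to add one Turing jump.

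We therefore ask whether self-preserving and all-out competition still have the same complexity when teams are entangled. The expected answer turns out to be right for all-out competition, and for self-preserving competition when each team has a common reward. But once two members of one team may have different rewards, as Allen's definition permits, the self-preserving question against two or more opponents is $\Sigma^1_1$-complete. It is then as hard as deciding whether a computable, infinitely branching tree has an infinite path. The published completeness results for finite nonlocal games that we know of lie within the first two levels of the arithmetical hierarchy.

This needs neither an infinite horizon nor an infinite-dimensional state. A single classical agent chooses the bias of a coin. Its two opponents can search through the integer solutions of a Diophantine equation for a refutation of that bias, and their need for strictly positive reward is what forces them to find an actual solution. Our results concern the exact questions, with the strict inequalities of the original definitions. We make no hardness claim about approximation.

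## Basic Definitions

We describe first the games and policies, and then the sets from which we reduce.

### Partially Observable Stochastic Games

**Definition 1.** A *POSG* consists of finite sets of agents and states, a start state, finite action and observation sets for each agent, tables of transition and observation probabilities, a reward table for each agent, and a finite horizon $T$. All entries are rational. The agents are divided into team one, of size $k$, and team two, of size $\ell$. A team has a *common reward* if its members' reward tables are equal.

A game has *one round* if the environment draws a tuple of private observations from a fixed distribution, each agent then takes one action, and rewards depend on these observations and actions. All other steps have no effect and no reward.

### Entangled Policies

A local history of an agent lists its own past actions and observations.

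**Definition 2.** An *entangled policy* of dimension $d<\infty$ for a team consists of a unit vector $\psi\in\bigotimes_i\mathbb C^d$, with one factor per member, and $d\times d$ matrices $M_{i,h,a}$ satisfying $\sum_a M_{i,h,a}^*M_{i,h,a}=I$ for each member $i$ and local history $h$. Its *behavior* is the table

$$p(\mathbf a\mid\mathbf o)=\Big\|\bigotimes_i\big(M_{i,h_{i,T},a_{i,T}}\cdots M_{i,h_{i,1},a_{i,1}}\big)\psi\Big\|^2 .$$

Here $\mathbf a$ and $\mathbf o$ list the team's actions and observations, and $h_{i,r}$ is the history that they give member $i$ before its $r$th action.

The two teams share no entanglement with each other. Dimension one gives ordinary randomized policies, and these already realize all behaviors of a one-agent team. Write $K_1$ and $K_2$ for the two teams' sets of behaviors. We use three elementary facts.

- The expected total reward $EV_i(p,q)$ of agent $i$ is a bilinear form in $p\in K_1$ and $q\in K_2$, with computable rational coefficients. Indeed, the probability of a play is a rational number times an entry of $p$ times an entry of $q$.
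- Each $K_j$ is convex, by taking direct sums of policies.
- Let $K_j^d$ be the convex hull of the behaviors of dimension at most $d$. These compact sets increase to $K_j$. A first-order definition of $K_j^d$ over the ordered field $\mathbb R$ is computable from $d$.

We use freely that first-order formulas over $\mathbb R$ admit effective quantifier elimination (Tarski 1951). In particular, all questions below are decidable if the dimension is bounded in advance.

In one round, the behaviors of a two-agent team have the form

$$q(a,b\mid x,y)=\langle\psi,E^x_aF^y_b\psi\rangle ,$$

where $\psi$ is a unit vector, the operators are positive, $\sum_aE^x_a=\sum_bF^y_b=I$, and every $E^x_a$ commutes with every $F^y_b$. Entangled policies give exactly the case in which the two families act on separate finite-dimensional tensor factors. If any Hilbert space and any commuting families are allowed, we call $q$ a *commuting behavior*.

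### Diophantine and Analytic Sets

An oracle for $\mathbf 0''$ decides arithmetical statements of the forms $\exists\forall$ and $\forall\exists$, that is, $\Sigma^0_2$ and $\Pi^0_2$ statements. A set is $\Sigma^1_1$, or *effectively analytic*, if it is defined by an existential quantifier over reals or integer sequences followed by an arithmetical condition. For subsets of $[0,1]$ we use the following standard normal form.

**Definition 3.** A set $\Theta\subseteq[0,1]$ is $\Sigma^1_1$ if there is a computable list $(\sigma_j,l_j,r_j)_{j\in\mathbb N}$, of finite sequences $\sigma_j$ of natural numbers and rationals $l_j<r_j$, such that

$$s\in\Theta\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \forall j\ \big[\sigma_j\text{ is a prefix of }\alpha\ \Rightarrow\ s\notin(l_j,r_j)\big].$$

Whether the $e$th primitive recursive tree on $\mathbb N$ has an infinite path is $\Sigma^1_1$-complete under computable many-one reductions. Some $\Sigma^1_1$ sets are not Borel, and the non-hyperarithmetical reals form a nonempty $\Sigma^1_1$ set. See (Rogers 1967; Moschovakis 2009) for these facts.

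We also use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem: every recursively enumerable (r.e.) subset of $\mathbb Z^r$ is the projection, onto the first $r$ coordinates, of the set of integer zeros of an integer polynomial (Matiyasevich 1993).

## Known Results and Proof Techniques

### Cooperative POSGs

A *nonlocal game* is a one-round game for two agents with a common reward in $\{0,1\}$. Its *value* is the supremum of the winning probability over entangled policies. We rely on two results.

- Deciding whether the value equals $1$ is $\Pi^0_2$-complete (Mousavi, Nezhadi, and Yuen 2022, Theorem 1.1).
- Some nonlocal game has value $1$ although no finite-dimensional policy wins it with certainty (Slofstra 2019).

Two other results are close to ours. (Fu, Miller, and Slofstra 2021) show, using group theory, that membership in the set of commuting behaviors is coRE-complete for fixed, sufficiently large numbers of observations and actions. (Douglas and Mghirbi 2026) show that perfect play with possibly infinite-dimensional tensor-product policies is $\Sigma^0_2$-complete.

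Our main reduction borrows two devices. We prove what we need of both.

**Synchronous play.** If two agents always respond alike to equal observations, then relations that their operators satisfy on the shared state become operator identities (Paulsen et al. 2016).

**Sums of projections.** Four projections can sum to a scalar only for a discrete family of scalars and its single limit point (Kruglyak, Rabanovich, and Samoilenko 2002). Scalar sums of projections were used by (Dykema, Paulsen, and Prakash 2019) to show that sets of behaviors need not be closed. (Mančinska, Prakash, and Schafhauser 2024) used them to certify unbounded dimension with tests of constant size. We use them as integer unknowns.

### Competitive POSGs

The ***all-out question*** of (Goldsmith and Mundhenk 2008), posed for entangled policies, is whether

$$\exists p\in K_1\ \forall q\in K_2\ \forall i\le k,\quad EV_i(p,q)>0. \tag{1}$$

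The ***self-preserving question*** of (Allen 2015) is whether some $p\in K_1$ satisfies both of the following:

$$\exists q\in K_2\ \forall i\le k,\quad EV_i(p,q)>0, \tag{2}$$

$$\forall q\in K_2,\quad \big[\forall j>k,\ EV_j(p,q)>0\big]\Rightarrow\big[\forall i\le k,\ EV_i(p,q)>0\big]. \tag{3}$$

We call such a $p$ *winning*. Condition (3) is a disjunction of objectives. Disjunctions are known to cause undecidability in classical stochastic games with an infinite horizon and deterministic policies (Winkler and Weininger 2021).

## New Results

**Theorem 1.** Fix team sizes $k\ge1$ and $\ell\ge2$, and consider finite-horizon POSGs with finite-dimensional entangled policies.

(a) The self-preserving question is $\Sigma^1_1$-complete. It is hard for a family of one-round games that differ only in team one's rewards. One may require that team one have a common reward or, if $k\ge2$, that team two have one instead.

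(b) If both teams have common rewards, the self-preserving question is Turing equivalent to $\mathbf 0''$.

(c) The all-out question is Turing reducible to $\mathbf 0''$, and equivalent to it if $k\ge2$.

For $\ell=1$, both questions are r.e.

Thus three agents and three distinct reward tables are the least for which (a) can hold. The reduction also determines what the winning policies can look like.

**Theorem 2.** A set $\Theta\subseteq[0,1]$ is $\Sigma^1_1$ if and only if there are a one-round game with $k=1$, $\ell=2$, and a set $\Gamma$ of actions of agent 1, such that

$$\Theta=\{p(\Gamma):p\text{ is winning}\}.$$

The game can be chosen so that its winning policies are unchanged if team two may use all commuting behaviors.

Consequently, there is a one-round game with three agents and rational data in which this set of probabilities is not Borel. There is another in which agent 1 can win, but only by using a probability that is not hyperarithmetical, and in particular not computable.

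### Upper Bounds

Counting quantifiers in (1) gives only $\Sigma^1_1$, since $p$ is a real vector and the inequalities are strict. The better bounds come from convexity.

**Claim 1.** Given a game and a computable sequence of parameter-free formulas defining convex sets $W_1,W_2,\dots$, an oracle for $\mathbf 0''$ can decide whether $W=K_1\cap\bigcap_mW_m$ is empty.

*Proof.* Taking finite intersections, we may assume that the $W_m$ decrease. Say that a tuple of reals is *presented* if we have a program deciding all first-order sentences with that tuple as parameters.

We first show that the oracle can turn a program approximating a tuple $g$ into a presentation of $g$. That a given integer polynomial vanishes at $g$ is a $\Pi^0_1$ statement, and algebraic independence of a subtuple is $\Pi^0_2$. So we can find a maximal algebraically independent subtuple $g'$. It is presented, because after quantifier elimination we need only the signs of nonzero integer polynomials at $g'$, and approximation finds these.

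For each other entry $\gamma$ of $g$, use the oracle to find a nonzero integer polynomial $\pi$ with $\pi(g',\gamma)=0$. By independence, $\pi(g',\cdot)$ is not identically zero. Shrink a rational interval around $\gamma$ until it contains only one root, which we can test. This defines $\gamma$ from $g'$, and so presents $g$.

The algorithm maintains an affine subspace $H\supseteq W$, defined over a presented tuple. Initially $H$ is the whole space. Put

$$C_{d,m}=K_1^d\cap\overline{W_m\cap H},\qquad C=\bigcup_d\bigcap_mC_{d,m}=K_1\cap\bigcap_m\overline{W_m\cap H}.$$

Then $C$ is convex and $W\subseteq C\subseteq H$.

Given a set $J$ of $r$ coordinates and integers $d,j\ge1$, let $T_m$ consist of the $(r+1)$-tuples of points $p\in C_{d,m}$ for which the matrix with rows $(1,p_J)$ has determinant of absolute value at least $1/j$. The sets $T_m$ are compact and decreasing, and their emptiness is decidable. By compactness,

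$$\dim C\ge r\iff\exists J,d,j\ \forall m,\ T_m\ne\emptyset .$$

The oracle can therefore detect that $C$ is empty, in which case so is $W$. Otherwise it finds $r=\dim C$ and witnesses $J,d,j$.

Suppose that $r=\dim H$. Then $C$ has an interior point relative to $H$. A convex set and its closure have the same interior, so this point lies in every $W_m\cap H$. It also lies in $K_1$, and hence $W\neq\emptyset$.

Suppose that $r<\dim H$. Each tuple in $T_m$ determines the unique affine map sending $p_J$ to $p$ for each of its points $p$. The coefficient vector of this map is a continuous, definable function of the tuple. Let $G_m$ be the set of these vectors. All tuples in $\bigcap_mT_m$ span the affine hull of $C$, and so give the same vector $g$. By compactness, the sets $G_m$ contain $g$ and have diameters tending to zero. We can thus approximate $g$ by searching for an $m$ and a small rational box containing $G_m$. Present $g$, replace $H$ by the affine hull of $C$, and repeat. The dimension of $H$ has dropped, so the algorithm terminates. □

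**Lemma 1.** All upper bounds in Theorem 1 hold, as does the "if" direction of Theorem 2.

*Proof.* Membership in $K_1$ and condition (2) are computable unions of semialgebraic conditions on $p$. Condition (3) is a computable intersection of such conditions. So the set of winning behaviors is arithmetical. Its nonemptiness, and its image under a rational linear map, are therefore $\Sigma^1_1$.

If $\ell=1$, then $K_2=K_2^1$. Either question then asks whether a decidable sentence about $K_1^d$ holds for some $d$, which is r.e.

For the all-out question, apply Claim 1 to the convex sets

$$W_m=\{p:\ EV_i(p,q)>0\text{ for all }i\le k\text{ and }q\in K_2^m\}.$$

Finally, suppose that the teams have common rewards, with expectations $EV_{\rm I}$ and $EV_{\rm II}$. If $p$ is winning, the convex set $\{(EV_{\rm I}(p,q),EV_{\rm II}(p,q)):q\in K_2\}$ misses the quadrant $(-\infty,0]\times(0,\infty)$. Separating the two gives $\lambda\in[0,1]$ with

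$$(1-\lambda)EV_{\rm I}(p,q)\ge\lambda\,EV_{\rm II}(p,q)\quad\text{for all }q\in K_2. \tag{4}$$

We test separately for winning behaviors with $\lambda>0$ and with $\lambda=0$.

If $\lambda>0$, then (4) implies (3). By compactness, a winning behavior of this kind exists exactly when there are $d,j$ such that, for every $m$, some $p\in K_1^d$, $q'\in K_2^d$ and $\lambda\in[1/j,1]$ satisfy both $EV_{\rm I}(p,q')\ge1/j$ and (4) restricted to $K_2^m$. This is a $\Sigma^0_2$ statement.

For $\lambda=0$, use the oracle to find $m_0$ maximizing $\dim K_2^{m_0}$. Then $K_2^{m_0}$ and $K_2$ have the same affine hull. For $m\ge m_0$, let $W_m$ consist of those $p$ such that:

- $EV_{\rm I}(p,\cdot)$ is nonnegative on $K_2^m$ and is not identically zero on $K_2^{m_0}$;
- $EV_{\rm II}(p,q)\le0$ whenever $q\in K_2^m$ and $EV_{\rm I}(p,q)=0$.

A proper mixture of two nonnegative functions vanishes only where both vanish, so $W_m$ is convex. The winning behaviors that satisfy (4) with $\lambda=0$ are exactly the points of $K_1\cap\bigcap_mW_m$, and Claim 1 applies. □

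### Lower Bounds and Completeness

We start with the four-projection theorem of (Kruglyak, Rabanovich, and Samoilenko 2002), stated for *symmetries*, that is, self-adjoint operators whose square is $I$. Note that for $|\gamma|\le1$ the matrix $\mathrm{diag}(\gamma,-\gamma)$ is the average of the two real symmetries

$$\begin{pmatrix}\gamma&\pm\sqrt{1-\gamma^2}\\ \pm\sqrt{1-\gamma^2}&-\gamma\end{pmatrix}. \tag{5}$$

**Claim 2.** If four symmetries on a nonzero Hilbert space have average $zI$ with $z\ne0$, then $1/z$ is an integer. Conversely, the reciprocal of every nonzero integer arises in this way from real symmetric matrices.

*Proof.* By negating the symmetries, we may assume $z>0$. Put $X=(S_1+S_2)/2$ and $Y=(S_3+S_4)/2=2zI-X$. The operator $X'=(S_1-S_2)/2$ satisfies $XX'=-X'X$ and $X^2+X'^2=I$.

Let $\lambda$ be in the spectrum of $X$ with $|\lambda|<1$, and take unit vectors $\xi_m$ with $(X-\lambda)\xi_m\to0$. Then $(X+\lambda)X'\xi_m\to0$, while $\|X'\xi_m\|^2\to1-\lambda^2>0$. So $-\lambda$ is also in the spectrum. The same holds for $Y$.

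The union $\Lambda\subseteq[-1,1]$ of the two spectra is closed under $\lambda\mapsto2z-\lambda$, so $-1\notin\Lambda$. Hence $\lambda\in\Lambda\setminus\{1\}$ implies $\lambda+2z\in\Lambda$. As $\Lambda$ is bounded, every progression of step $2z$ starting in $\Lambda$ must hit $1$. Thus $1\in\Lambda$, and so $2z-1\in\Lambda$. The progression starting there gives $2zm-1=1$ for some integer $m\ge1$.

Conversely, let $z=1/m$ and $\gamma_j=1-2j/m$. Define diagonal $m\times m$ matrices by $(X_{jj},Y_{jj})=(\gamma_{j-1},-\gamma_j)$ for odd $j$, and $(-\gamma_j,\gamma_{j-1})$ for even $j$. Then $X+Y=2zI$. Each of $X$ and $Y$ is a direct sum of blocks $(1)$ and $\mathrm{diag}(-\gamma_j,\gamma_j)$, so by (5) each is an average of two real symmetries. □

Let $P\in\mathbb Z[n_1,\dots,n_N]$ with $N\ge5$. Say that $P$ *refutes* $(t,s)\in[0,1]^2$ if some $n\in\mathbb Z^N$ satisfies

$$P(n)=0,\qquad|n_1t-n_2|\le|n_3|,\qquad n_4s+n_5>0. \tag{6}$$

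The next claim lets two entangled agents exhibit a refutation, however large its integers, with fixed sets of observations and actions.

**Claim 3.** From $P$ one can compute finite observation and action sets for two agents, and rational affine functions $L^0,L^1,L^2,V^0,V^1$ of their behavior. Writing $L_t=L^0+tL^1+t^2L^2$ and $V_s=V^0+sV^1$, the following hold for all $t,s\in[0,1]$.

(i) $L_t(q)\ge0$ for every commuting $q$, and $L_t(q)>0$ for some deterministic $q$.

(ii) If a commuting $q$ has $L_t(q)=0$ and $V_s(q)>0$, then $P$ refutes $(t,s)$.

(iii) If $P$ refutes $(t,s)$, then some finite-dimensional $q$ has $L_t(q)=0$ and $V_s(q)>0$.

(iv) All five functions vanish at some deterministic behavior $q_0$.

The observation and action sets, and $V^0,V^1$, depend only on $N$ and a bound on $\deg P$.

*Proof.* We give the construction in four steps and then verify it.

**Reciprocals.** Fix an even $\delta>\max(1,\deg P)$. For variables $z_1,\dots,z_{2N}$, put

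$$n_i(z)=\frac1{z_i}-\frac1{z_{N+i}},\qquad\zeta=(z_1\cdots z_{2N})^\delta,$$

$$f_0=\zeta\,P(n(z)),\qquad f_i=\zeta\,n_i(z)\quad(1\le i\le5).$$

Each $f_i$ is an integer polynomial. In each of its monomials, every $z_j$ has exponent between $1$ and $\delta$.

**Blocks.** Take one *block* $(j,h)$ for each $1\le j\le2N$ and $1\le h\le\delta$, and one further block $*$. Each block $\beta$ has four symbols $S_{\beta,1},\dots,S_{\beta,4}$, whose formal average is written $Z_\beta$. An *expression* is a real linear combination of products of symbols from distinct blocks. Let $\hat f_i$ be the expression obtained from $f_i$ by replacing each power $z_j^e$ with $Z_{(j,1)}\cdots Z_{(j,e)}$.

For both agents, an observation $x$ selects an index $x_\beta\in\{1,2,3,4\}$ in every block, and an action $a$ gives a sign $a_\beta\in\{\pm1\}$ for every block. For a real vector $c=(c_{x,a})$, write

$$E(c)=\sum c_{x,a}E^x_a,\qquad F(c)=\sum c_{x,a}F^x_a,$$

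$$Q_c(q)=\sum c_{x,a}c_{y,b}\,q(a,b\mid x,y)=\langle E(c)\psi,F(c)\psi\rangle .$$

For each product $\mu=S_{\beta_1,i_1}\cdots S_{\beta_r,i_r}$, fix an observation $x(\mu)$ that selects its symbols. Let $c[\mu]$ have entry $a_{\beta_1}\cdots a_{\beta_r}$ at each position $(x(\mu),a)$, and zero elsewhere. Extend $c[\cdot]$ linearly to expressions.

**Tests.** For each $x$ and $\beta$, let $e^{x,\beta}$ have entry $a_\beta$ at each position $(x,a)$, and zero elsewhere. The *test vectors* are all the differences $e^{x,\beta}-c[S_{\beta,x_\beta}]$, together with the vectors $c[\varphi]$ for the following expressions $\varphi$:

$$Z_{(j,h)}-Z_{(j,1)},\qquad\hat f_0,\qquad(t\hat f_1-\hat f_2)S_{*,1}-\tfrac12\hat f_3\,(S_{*,2}+S_{*,3}). \tag{7}$$

Each test vector is affine in $t$, with rational coefficients.

**Functionals.** Choose an integer $\kappa\ge1+\sum_c\|c\|^2$, where the sum is over test vectors, valid at $t=0$ and $t=1$. By convexity it is valid on $[0,1]$. Define

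$$D(q)=\sum_x\Big(1-\sum_aq(a,a\mid x,x)\Big),\qquad L_t(q)=\kappa D(q)+\sum_cQ_c(q),$$

$$V_s(q)=\big\langle\psi,E(c[s\hat f_4+\hat f_5])\psi\big\rangle .$$

The last is linear in $q$, since $\langle\psi,E^x_a\psi\rangle=\sum_bq(a,b\mid x,x)$. These functions have the required form.

*Proof of (i).* Abbreviating $E^x_a,F^x_a$ to $E,F$ and expanding, we have

$$2D=\sum_{x,a}\Big(\|(E-F)\psi\|^2+\langle\psi,(E-E^2)\psi\rangle+\langle\psi,(F-F^2)\psi\rangle\Big), \tag{8}$$

in which every term is nonnegative. The Cauchy–Schwarz inequality gives $\|(E(c)-F(c))\psi\|^2\le2\|c\|^2D$. Hence

$$Q_c=\tfrac12\big(\|E(c)\psi\|^2+\|F(c)\psi\|^2-\|(E(c)-F(c))\psi\|^2\big)\ge\tfrac12\|E(c)\psi\|^2-\|c\|^2D .$$

Summing over the test vectors,

$$L_t\ge D+\tfrac12\sum_c\|E(c)\psi\|^2\ge0. \tag{9}$$

Agents who always take different actions have $D>0$, and so $L_t>0$.

*Proof of (ii).* If $L_t(q)=0$, then by (8) and (9) the operators $E^x_a-F^x_a$, $E^x_a-(E^x_a)^2$ and $E(c)$, for every test vector $c$, all annihilate $\psi$.

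Let $\mathcal H_0$ be the closed span of the vectors $E_1\cdots E_r\psi$, where $r\ge 0$ and the $E_i$ range over the $E^x_a$. Such a vector equals $F_r\cdots F_1\psi$ for the corresponding operators $F_i$. So if a polynomial $R$ in the $E^x_a$ annihilates $\psi$, then

$$RE_1\cdots E_r\psi=F_r\cdots F_1R\psi=0 .$$

It follows that on the invariant subspace $\mathcal H_0$ each $(E^x_a)_a$ is a projective measurement, and $E(c)=0$ for every test vector. We now work on $\mathcal H_0$.

Interpret the symbol $S_{\beta,i}$ as the operator $E(c[S_{\beta,i}])$. The first family of tests gives $S_{\beta,x_\beta}=\sum_aa_\beta E^x_a$ for every $x$. So these operators are symmetries. Any choice of them from distinct blocks comes from a single projective measurement. Hence symmetries from distinct blocks commute, and $E(c[\varphi])$ is the value of the expression $\varphi$. In particular, the expressions (7) vanish.

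Let $\mathcal A$ be the $C^*$-algebra generated by the symmetries. The common value $Z_j$ of the $Z_{(j,h)}$ is central in $\mathcal A$, because every generator lies outside at least one of the blocks $(j,1)$ and $(j,2)$.

Since $V_s(q)>0$, the self-adjoint element $sf_4(Z)+f_5(Z)$ has a positive spectral value, so some pure state of $\mathcal A$ is positive on it. In the irreducible representation of that state, each $Z_j$ is a real scalar $z_j$, and $sf_4(z)+f_5(z)>0$. Every $z_j$ divides $f_4$ and $f_5$, so no $z_j$ is zero. Claim 2 now shows that $n=n(z)$ is an integer vector.

The second expression in (7) gives $f_0(z)=0$. Taking norms in the third gives $|tf_1(z)-f_2(z)|\le|f_3(z)|$. Dividing all three conditions by $\zeta>0$ yields (6).

*Proof of (iii).* Suppose that we are given real $d\times d$ symmetries $S_{\beta,i}$ that commute across blocks and make (7) vanish. Let both agents measure the projections $\prod_\beta\frac12(I+a_\beta S_{\beta,x_\beta})$ on their halves of $\psi=d^{-1/2}\sum_ie_i\otimes e_i$. For real symmetric $\Pi$ we have $(\Pi\otimes I)\psi=(I\otimes\Pi)\psi$, so $D=0$. Also $E(c)=0$ for every test vector. Thus $L_t=0$.

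Given $n$ satisfying (6), write each $n_i$ as a difference of two nonzero integers. Their reciprocals give $z$ with $n(z)=n$. Give each block its own tensor factor. In block $(j,h)$, use four real symmetries with average $z_jI$, from Claim 2. Choose $\gamma\in[-1,1]$ with $n_1t-n_2=\gamma n_3$. In block $*$, let $S_{*,1}=\mathrm{diag}(1,-1)$, let $S_{*,2}$ and $S_{*,3}$ be the matrices (5), and let $S_{*,4}=I$. Then (7) vanishes, and $V_s=\zeta\,(n_4s+n_5)>0$.

*Proof of (iv).* Take $d=1$ and use the scalars $1,1,-1,-1$ in every block. All $Z_\beta$ and all $\hat f_i$ vanish. So $L_t=V_s=0$ for all $t$ and $s$, and the five coefficients vanish. □

We next choose the polynomial.

**Claim 4.** For every $\Sigma^1_1$ set $\Theta\subseteq[0,1]$ there is a polynomial $P$ that refutes every $(t,s)$ with $t$ rational and satisfies

$$\Theta=\{s\in[0,1]:\text{ for some }t\in[0,1],\ P\text{ does not refute }(t,s)\}.$$

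For sets $\Theta_e$ given by uniformly computable lists, one can use polynomials $P(e,\cdot)$ obtained from a single $P$.

*Proof.* An irrational $t\in[0,1]$ has a unique continued fraction $[0;\tau_0+1,\tau_1+1,\dots]$ with $\tau\in\mathbb N^{\mathbb N}$, and every $\tau$ occurs. The irrationals whose $\tau$ begins with a given finite sequence $\rho$ are exactly those in a computable closed rational interval $I_\rho$.

A tuple $(n_1,\dots,n_5)$ can specify, through (6), any closed rational interval for $t$ and any strict rational affine inequality for $s$. With the list from Definition 3, enumerate tuples specifying:

- each rational point of $[0,1]$, with the inequality $1>0$;
- for each $j$, and each $\rho$ of length greater than $j$ such that $(\lfloor\rho_i/2\rfloor)_i$ extends $\sigma_j$, the interval $I_\rho$, with the inequality $s>l_j$ if $\rho_j$ is even and $s<r_j$ if $\rho_j$ is odd.

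Let $P$ represent this r.e. set by DPRM. Then $(t,s)$ is unrefuted exactly when $t$ is irrational and the following holds for $\alpha=(\lfloor\tau_i/2\rfloor)_i$: whenever $\sigma_j$ is a prefix of $\alpha$, we have $s\le l_j$ if $\tau_j$ is even, and $s\ge r_j$ if $\tau_j$ is odd. The parities can be chosen independently of $\alpha$. So such a $t$ exists exactly when $s\in\Theta$.

For a uniform family, apply DPRM once, with $e$ as an extra coordinate. □

The functional $L_t$ is quadratic in $t$, whereas expected rewards are linear in agent 1's policy. We use the difference between the two opponents' rewards to make agent 1 supply $t^2$ itself.

**Lemma 2.** The hardness statements in Theorem 1(a) hold, as does the rest of Theorem 2.

*Proof.* Given $\Theta$, take $P$ from Claim 4 and the functions of Claim 3. Agent 1 forms team one, and agents 2 and 3 form team two. The game has the following parts.

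**Query.** Agents 2 and 3 receive independent uniform observations $x$ and $y$ from the set in Claim 3. Agent 1 observes nothing.

**Choose.** Agent 1 chooses three bits. Write $s,t,v$ for the probabilities that they equal $1$; every triple in $[0,1]^3$ is possible. Agents 2 and 3 choose actions $a$ and $b$ as in Claim 3. Write $q$ for the behavior on these components.

**Audit.** As a second component of its action, agent 3 selects one of five options, labeled

$$(0,0),\qquad\pm(1,t),\qquad\pm(t,v).$$

The labels are formal, so agent 3 need not know $t$ or $v$. Let $(u,w)$ be the expected value of the selected label.

**Reward Phase.** Rewards are set so that

$$EV_1=L^0(q)+tL^1(q)+vL^2(q),\qquad EV_2=V_s(q)+u,\qquad EV_3=V_s(q)-w .$$

Rational tables achieve this. Each right-hand side is a linear combination of entries of team two's behavior, with coefficients affine in $(s,t,v)$; constants can be absorbed because probabilities sum to one. At each joint observation and action, pay the corresponding coefficient evaluated at agent 1's actual bits, divided by the probability of the observation.

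We show that

$$\text{agent 1's policy is winning}\iff v=t^2\text{ and }P\text{ does not refute }(t,s). \tag{10}$$

Suppose that $v\ne t^2$. Then $(1,t)$ and $(t,v)$ are linearly independent, so the convex hull of the five labels is a neighborhood of the origin. Team two plays $q_0$ and randomizes the audit to obtain $(u,w)=(\varepsilon,-\varepsilon)$ for a small $\varepsilon>0$. Then $EV_2=EV_3=\varepsilon$ and $EV_1=0$, violating (3).

Suppose that $v=t^2$ and $(t,s)$ is refuted. Team two plays the behavior from Claim 3(iii) and selects $(0,0)$. Again $EV_2=EV_3>0$ and $EV_1=0$.

Suppose that $v=t^2$ and $(t,s)$ is not refuted. Then $EV_1=L_t(q)$, so Claim 3(i) gives (2). Every label is now a multiple of $(1,t)$. Hence $w=tu$, and

$$t\,EV_2+EV_3=(1+t)\,V_s(q).$$

If both opponents have positive expectation, then $V_s(q)>0$. Parts (i) and (ii) of Claim 3 force $EV_1>0$, which gives (3).

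This proves (10). Every reply that we constructed was finite-dimensional, and the proof of (3) covered all commuting behaviors. So (10) holds in both models. Taking $\Gamma$ to be the actions whose first bit is $1$, Claim 4 gives Theorem 2.

For hardness, let $\Theta_e$ be $[0,1]$ if the $e$th primitive recursive tree has an infinite path, and empty otherwise. In Definition 3, this is obtained by listing every finite sequence, with the interval $(2,3)$ if it is in the tree and $(-1,2)$ if it is not. Agent 1 has a winning policy exactly when $\Theta_e\ne\emptyset$. By Claim 4, $N$ and $\delta$ can be taken independent of $e$. Only agent 1's reward table then varies.

To give team two a common reward instead, add to team one an agent $1'$ with a single action. Let $\eta$ be the probability that agent 3 selects one of the last four options, and set

$$EV_1=L^0+tL^1+vL^2+\eta,\qquad EV_{1'}=tV^0+w,\qquad EV_2=EV_3=V^0+u .$$

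If $v\ne t^2$, the first reply above gives team two $\varepsilon$ and agent $1'$ the value $-\varepsilon$. If $v=t^2$ and $(t,0)$ is refuted, the second reply, taken with $s=0$, gives team two a positive value and agent 1 zero.

Otherwise $v=t^2$ and $(t,0)$ is unrefuted, so $t$ is irrational and in particular positive. Playing $q_0$ with the option $(1,t)$ gives $EV_1=1$ and $EV_{1'}=t$, so (2) holds. Now suppose that $EV_2>0$. Then $EV_{1'}=t\,EV_2>0$. If $EV_1\le0$, then $L_t=\eta=0$, so $V^0=EV_2>0$, contradicting Claim 3(ii). Thus (3) holds. Team one can therefore win exactly when $0\in\Theta_e$.

For larger teams, add agents with one action, one observation, and a teammate's reward table. This leaves the sets of behaviors unchanged, since a teammate could hold the added agent's share of the state. □

**Lemma 3.** The questions in Theorem 1(b), and in Theorem 1(c) for $k\ge2$, are $\Sigma^0_2$-hard.

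*Proof.* Let team two play a given nonlocal game, losing with probability $\mathrm{loss}(q)$. Deciding whether $\inf_q\mathrm{loss}(q)>0$ is $\Sigma^0_2$-complete (Mousavi, Nezhadi, and Yuen 2022).

For (b), agent 1 chooses a bit that equals $1$ with probability $\varepsilon$. Agent 3 appends to its action a bit that equals $1$ with probability $\eta$. Set $EV_{\rm I}=\varepsilon\eta$ and $EV_{\rm II}=\varepsilon-\mathrm{loss}(q)$. Condition (2) says that $\varepsilon>0$. Since team two may always take $\eta=0$, condition (3) says that $\varepsilon\le\mathrm{loss}(q)$ for all $q$. Both can hold exactly when the infimum is positive.

For (c), team one simultaneously and independently plays the game of (Slofstra 2019). Its losing probability $\mathrm{loss}'(p)$ is always positive but has infimum zero. Give each member of team one expected reward $\mathrm{loss}(q)-\mathrm{loss}'(p)$. Then (1) holds exactly when $\inf_q\mathrm{loss}(q)>0$.

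Larger teams are handled as in Lemma 2. □

Lemmas 1–3 prove both theorems.

## Conclusions and Future Work

Entanglement separates all-out from self-preserving competition. The first lies one Turing jump above cooperation, while the second is $\Sigma^1_1$-complete in a single round. Two features of Allen's definition drive the reduction. Opponents must have *strictly* positive expectation, which excludes the limit point $z=0$ and turns their operators into integers. They must also have it *individually*, which imposes the nonconvex constraint $v=t^2$. When each team has a common reward, a single separating line and convexity bring the problem back to $\mathbf 0''$.

Several questions remain. We have not determined the exact degree of the all-out question when team one is a single agent. Our $\mathbf 0''$ upper bounds use the exhaustion of each team's behaviors by semialgebraic sets, so they do not settle the common-reward case for commuting behaviors. Finally, our games have fixed but very large size, inherited from a universal Diophantine equation. We do not know how few observations and actions suffice to leave the arithmetical hierarchy.
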